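# Learning a Hierarchy from Nearly Linearly Many Noisy Comparisons under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparison-based hierarchical clustering, one builds a dendrogram on $n$ objects from statements such as *$A$ is closer to $B$ than to $C$*. When all the statements are correct, a classical algorithm finds a consistent tree. When a few are wrong, the problem is hard in the worst case, and the known efficient methods that reach small error need comparisons that are complete, uniformly sampled or actively chosen.

We show that none of these assumptions is needed when the errors are random. Take any $m$ triplet or quadruplet queries that are decided by a latent hierarchy, and flip each answer independently with probability $(1-\gamma)/2$. We give a polynomial-time algorithm whose dendrogram is wrong on $\tilde O(\sqrt{nm}/\gamma)$ queries in expectation. Hence $\tilde O(n/(\gamma\epsilon)^2)$ passive comparisons suffice to learn any hierarchy to error $\epsilon$ under any distribution. We also show that a polynomially faster rate in $m/n$ would give efficient community recovery below the Kesten–Stigum threshold, where it is believed to be impossible.

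## 1 Introduction

In crowdsourcing, psychophysics and phylogenetics, relative judgements are often easier to obtain than numerical similarities. They usually take one of the following forms.

**Triplet query:** which of $j$ and $k$ is closer to $i$?

**Quadruplet query:** which of the pairs $\{i,j\}$ and $\{k,l\}$ is the closer one?

**Odd-one-out query:** which of $i,j,k$ is least like the other two?

A basic use of such data is to recover a hierarchy of the objects. In practice, the comparisons are few and some answers are wrong. They are also collected *passively*, by a process that the learner does not control and that need not be uniform.

Without noise, the problem is solved. The BUILD algorithm of Aho et al. (1981) finds a tree that agrees with all the answers, and $O(n)$ samples from any distribution give such a tree a small constant error (Avdiukhin et al., 2023). However, one wrong answer can make BUILD fail. If a small fraction of the answers is corrupted adversarially, it is Unique-Games-hard to do appreciably better than a random tree (Chatziafratis and Makarychev, 2023). In particular, even an accurate predictor of the answers cannot in general be converted efficiently into an accurate tree.

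**Motivation and contributions.** Mandal, Perrot and Ghoshdastidar (2023) asked whether a latent hierarchy can be approximately recovered from few passive triplets. They introduced a triplet revenue and proved that $O(n^2\log n/\epsilon^2)$ noisy triplets determine a tree whose revenue is within a factor $1-\epsilon$ of the optimum. Their result needs uniform sampling and a search over all trees. They left open whether fewer triplets suffice and whether there is an efficient algorithm.

We remove the quadratic sample size, the exhaustive search and the uniform sampling together. Section 4 gives a noise-tolerant version of BUILD, based on eigenvector computations. Section 5 shows that, for *every* set of $m$ queries, it makes $\tilde O(\sqrt{nm}/\gamma)$ errors, where $\gamma$ is the advantage of the correct answer. To our knowledge, this is the first polynomial-time algorithm that outputs an accurate hierarchy from a nearly linear number of noisy comparisons under an arbitrary distribution. It yields approximation schemes for the triplet revenue in the latent model, and for maximum rooted triplet consistency with adversarial triples and random noise.

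Exhaustive search makes only $\tilde O(n/\gamma^2)$ errors. Section 6 gives evidence that no efficient algorithm can match this, or even improve the exponent of $m/n$ in our bound.

## 2 Related Work

Emamjomeh-Zadeh and Kempe (2018) recover a hierarchy exactly from $O(n\log n)$ noisy active queries, and show that exact recovery needs $\Omega(n^3)$ non-adaptive ones. Ghoshdastidar et al. (2019) and Perrot et al. (2020) analyse uniformly sampled comparisons in planted models. Chatziafratis et al. (2021) obtain constant-factor approximations for uniformly sampled noisy constraints. For quartets, which constrain unrooted trees, approximation schemes exist for complete instances (Jiang et al., 2000) and for uniform samples (Snir and Yuster, 2011). Arvanitakis et al. (2026) recently reduced the size of the uniform sample to $O(n)$, even with random noise.

The table compares the closest results at constant accuracy and noise level.

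| | Sampling | Noise | Polynomial time | Sample size |
|---|---|---|---|---|
| Mandal et al. (2023) | uniform | random | no | $O(n^2\log n)$ |
| Avdiukhin et al. (2023) | arbitrary | none | yes | $O(n)$ |
| Avdiukhin et al. (2023) | arbitrary | arbitrary | no | $O(n)$ |
| Arvanitakis et al. (2026), quartets | uniform | random | yes | $O(n)$ |
| This paper | arbitrary | random | yes | $\tilde O(n)$ |

Makarychev et al. (2013, 2015) studied arbitrary queries with random errors for ranking and for flat clustering. They obtained $(1+\epsilon)$-approximations with additive error $n\,\mathrm{polylog}\,n$. Those problems are posed on one fixed graph. For a hierarchy, the graph to be cut depends on all earlier splits, and hence on the noise. This dependence is our main difficulty.

We borrow several ideas. Normalising edges by effective resistance comes from sparsification (Spielman and Srivastava, 2011). Deleting data according to its squared projection on an eigenvector comes from robust statistics (Diakonikolas et al., 2016). We bound overfitting by information, following Russo and Zou (2016), in the ghost-sample form of Steinke and Zakynthinou (2020), and with a Gaussian perturbation as in Langford and Shawe-Taylor (2002). The principle that a holdout is used up only when it changes a decision is due to Dwork et al. (2015) and Blum and Hardt (2015). Our main addition is a cascade of holdouts, each of which is used at most about half as often as the previous one.

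## 3 Preliminaries

Logarithms are natural unless a base is given, and $\tilde O$ hides logarithmic factors. We write $\mathbb I_A$ for the indicator of an event $A$.

### 3.1 Dendrograms and Comparisons

A *dendrogram* $H$ on $[n]$ is a sequence of $n-1$ splits, each dividing one block in two, that turns $\{[n]\}$ into singletons. It is a binary tree with an order on its internal nodes, as produced in reverse by any linkage method. Let $t_H(ij)$ be the index of the split that separates $i$ from $j$.

A *comparison* $(ij\succ kl)$ has a *near pair* $ij$ and a *far pair* $kl$. The dendrogram $H$ *satisfies* it if $t_H(ij)>t_H(kl)$, and *violates* it otherwise. For $(ij\succ ik)$, this depends only on the tree: some cluster must contain $i$ and $j$ but not $k$.

Counting sequences of merges shows that there are at most $n^{2n}$ dendrograms. Suppose that, for each $H$, the variable $X_H$ is a sum of $m$ independent centred terms, each lying in an interval of length $b$. Hoeffding's lemma then gives the standard bound

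$$\mathbb E\max_H X_H\le b\sqrt{nm\log n}.\tag{1}$$

### 3.2 Queries and Noise

A query $q$ is a set $C_q$ of $c$ comparisons, called its *candidates*:

- a triplet query is $\{(ij\succ ik),(ik\succ ij)\}$, with $c=2$;
- a quadruplet query is $\{(ij\succ kl),(kl\succ ij)\}$, with $c=2$;
- an odd-one-out query is $\{(ij\succ ik),(jk\succ ji),(ki\succ kj)\}$, with $c=3$.

A dendrogram satisfies at most one candidate of a query, and exactly one in the odd-one-out case.

We are given $m\ge n\ge3$ queries of one type. Repetitions are allowed, and the $M=cm$ candidates are treated as distinct. We assume that a latent dendrogram $H_0$ satisfies one candidate of each query. This candidate is *true* and the others are *false*. Thus no query is a tie in $H_0$, as in the latent model of Mandal et al. (2023). The queries are otherwise arbitrary and may depend on $H_0$.

Once the queries are fixed, each one independently receives an answer $Y_q\in C_q$. For $0\le\beta<1/c$, we consider two models.

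- **Uniform noise** (Angluin and Laird, 1988). Each false candidate is the answer with probability exactly $\beta$. The true candidate then has probability $\beta+\gamma$, where $\gamma=1-c\beta$.
- **Bounded noise.** Each false candidate is the answer with its own unknown probability, which is at most $\beta$.

Let $\mathrm{err}(H)$ be the number of true candidates that $H$ violates, and let $\mathrm{viol}(H)$ be the number of answers that it violates.

## 4 A Noise-Tolerant Top-Down Algorithm

BUILD draws an edge for each near pair and splits the objects into connected components. We start it on *all* $M$ candidates, whether or not they were given as answers. Whenever it cannot split, we delete candidates that appear to be false. The evidence is the score

$$Z_e=\mathbb I_{Y_q=e}-\beta,\qquad e\in C_q .$$

Under uniform noise, its mean is $0$ if $e$ is false and $\gamma$ if $e$ is true. We use the parameters

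$$\zeta=M^{-4},\qquad \omega=\log(1/\zeta),\qquad h=\sqrt{8\omega},\qquad \lambda=\sqrt{n\omega^3/M},\qquad L=\lceil3\log_2M\rceil,$$

and $\kappa=\mathbb E\big[(h-G)^{-2}\,\mathbb I_{|G|\le h/2}\big]$, where $G\sim\mathcal N(0,1)$.

**Directions.** We view the set $E$ of remaining candidates as a multigraph on $[n]$, in which each candidate is an edge joining its near pair. If $e$ has near pair $ij$, let $b_e=\mathbf 1_i-\mathbf 1_j\in\mathbb R^n$. Let $\Lambda=\sum_{e\in E}b_eb_e^\top$ be the Laplacian, with range $V$ and pseudo-inverse $\Lambda^+$. Define

$$r_e=b_e^\top\Lambda^+b_e,\qquad v_e=(\Lambda^+)^{1/2}b_e/\sqrt{r_e}.$$

Here $r_e$ is the effective resistance of $e$, and $v_e$ is a unit vector. A *direction* is a unit vector $u\in V$. Since $\sum_er_ev_ev_e^\top$ is the projection onto $V$, every direction satisfies

$$\sum_{e\in E}r_e\langle v_e,u\rangle^2=1,\qquad\text{and}\qquad\sum_{e\in E}r_e\le n.\tag{2}$$

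**Rounding a direction.** Given $u$, draw $g\sim\mathcal N(0,I_n)$ and an independent uniform $U\in(0,1)$. Set

$$y=g+\frac{u}{\sqrt{\max(U,\zeta)}},\qquad F(u)=\{e\in E:\ |\langle v_e,y\rangle|\ge h\}.$$

We will see that $e\in F(u)$ with probability very close to $p_e(u):=\kappa\langle v_e,u\rangle^2$, although $F(u)$ carries only $O(\log m)$ bits about $u$.

**Testing a direction.** Assign each query independently and uniformly to one of the batches $B_0,\dots,B_L$. For $e\in C_q$, put $Z^\ell_e=Z_e\,\mathbb I_{q\in B_\ell}$. Batch $\ell\in[L]$ *accepts* the direction $u$ if

$$\sum_{e\in E}p_e(u)Z_e^\ell\le(L+1-\ell)\,w(u),\qquad\text{where}\quad w(u)=\lambda\sum_{e\in E}p_e(u)+\frac{7\omega}{\lambda}.\tag{3}$$

Later batches therefore apply stricter tests. To find an accepted direction, or to learn that there is none, it suffices to test a bottom eigenvector on $V$ of

$$\sum_{e\in E}\big(Z_e^\ell-(L+1-\ell)\lambda\big)v_ev_e^\top .$$

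> **Noisy-BUILD**
>
> **Given.** The queries, their answers and a parameter $\beta\in[0,1/c]$.
>
> **Step 1.** If $\lambda>1$, return any dendrogram. Otherwise draw the batches, start from the single block $[n]$, and let $E$ contain all candidates.
>
> **Step 2.** While some block is disconnected in $E$, split one connected component off that block. After each split, remove from $E$ the candidates whose far pair has just been separated. These are *settled*.
>
> **Step 3.** If $E$ is empty, stop. Otherwise find the smallest $\ell\in[L]$ such that batch $\ell$ accepts some direction $u$, and *delete* $F(u)$ from $E$. If there is no such $\ell$, delete all of $E$. Go to Step 2.
>
> **Output.** The sequence of splits.

All choices left open are made by fixed deterministic rules. An execution of Step 3 with $E\neq\emptyset$ is a *round*, and $\ell$ is its *level*. Noisy-BUILD never reads the answers in $B_0$. As is customary for spectral algorithms, we treat real arithmetic, eigendecompositions and random sampling as exact.

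## 5 Recovering a Latent Hierarchy from Arbitrary Queries

The following is our main result. The implied constants are absolute.

**Theorem 1.** *Consider any latent dendrogram and any $m$ queries as in Section 3.2.*

*(a) Under uniform noise, there is a randomised algorithm that runs in expected polynomial time, does not know $\beta$, and returns a dendrogram $\widehat H$ with*

$$\mathbb E\,\mathrm{err}(\widehat H)=O\Big(\frac{\sqrt{nm}\,\log^{7/2}m}{\gamma}\Big).$$

*(b) Under bounded noise, Noisy-BUILD with parameter $\beta$ runs in expected polynomial time and returns a dendrogram $\widehat H$ with*

$$\mathbb E\,\mathrm{viol}(\widehat H)\le\frac{(c-1)\beta}{1-\beta}\,m+O\big(\sqrt{nm}\,\log^{7/2}m\big).$$

*Proof idea (details in Appendix A).* Settled candidates are satisfied, so errors come only from deletions. A deleted set has a low score, and should therefore contain few true candidates. Moreover, there is always a cut of the current graph that consists of false candidates only, and this cut should pass the test.

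Neither statement follows from ordinary concentration, because the graph depends on the answers. Using fresh answers for every split would cost a factor $n$ in the sample size. Instead, we account for the information that the algorithm extracts from each batch.

Let $N_\ell$ be the expected number of rounds of level $\ell$. Counting spanning forests shows that $\sum_\ell N_\ell=\tilde O(n)$. The whole run reveals only about $N_\ell\log m$ bits of batch $\ell$. A round of level $\ell\ge2$ exhibits a disagreement between batches $\ell-1$ and $\ell$, which can only come from information revealed about those two batches. Comparing these quantities gives $N_\ell\le N_{\ell-1}/2+M^{-3}$. The algorithm is thus unlikely to run out of batches. The same information bound shows that the low scores of the deleted sets persist on the unread batch $B_0$. ∎

Part (b) says that, if each triplet or quadruplet is flipped with its own probability of at most $\beta$, the output agrees with roughly a fraction $1-\beta/(1-\beta)$ of the answers.

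To state the consequences of part (a), we recall the triplet revenue of Mandal et al. (2023):

$$Trev(H,\mathcal T)=\sum_{(ij\succ ik)\in\mathcal T}\big(|H(i\vee k)|-|H(i\vee j)|\big).$$

Here $|H(i\vee j)|$ is the size of the smallest cluster containing $i$ and $j$. Let $\mathcal T_H$ be the set of all triplet comparisons that $H$ satisfies, and let $\mathcal T_0=\mathcal T_{H_0}$. They show that $H_0$ maximises $Trev(\cdot,\mathcal T_0)$.

**Corollary 2.** *Assume uniform noise, and let $0<\epsilon<1/2$. For an absolute constant $C$, the algorithm of Theorem 1(a) has the following properties.*

*(a) Draw the queries independently from any distribution on queries that are not ties in $H_0$. If*

$$m\ge\frac{Cn}{\gamma^2\epsilon^2}\log^7\frac{n}{\gamma\epsilon},\tag{4}$$

*then $\widehat H$ violates the true candidate of a fresh query with probability at most $\epsilon$. The probability is over the sample, the algorithm and the fresh query.*

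*(b) Let $n\ge16$, and draw the true triplets independently and uniformly from $\mathcal T_0$. If (4) holds, then $\mathbb E\,Trev(\widehat H,\mathcal T_0)\ge(1-\epsilon)\,Trev(H_0,\mathcal T_0)$.*

*(c) For any $m\ge Cn\epsilon^{-2}\log^7(n/\epsilon)$ odd-one-out queries and any $\gamma>0$,*

$$\mathbb E\big[m-\mathrm{viol}(\widehat H)\big]\ge(1-\epsilon)\,\mathbb E\max_H\big[m-\mathrm{viol}(H)\big].$$

The proof is in Appendix B. The dependence on $n$ in (4) is optimal up to logarithms, even without noise (Avdiukhin et al., 2023). Part (b) gives an efficient approximation scheme for the revenue in the latent model; we make no claim about the revenue of worst-case triplet sets. Part (c) is an approximation scheme for semi-random rooted triplet consistency, whereas the worst-case threshold is $1/3$.

## 6 A Computational Barrier to Faster Rates

Exhaustive search makes $O(n\log n/\gamma^2)$ errors (see the end of Appendix A), which is less than the bound of Theorem 1 when $m$ is large. We now relate this gap to community detection.

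In the stochastic block model, each of $n$ vertices joins one of $k$ communities independently and uniformly. Edges then appear independently, with probability $p$ within a community and $p'<p$ across communities. The Kesten–Stigum threshold is $\mathrm{SNR}=1$, where

$$\mathrm{SNR}=\frac{n(p-p')^2}{k\big(p(1-p)+(k-1)p'(1-p')\big)} .$$

For fixed $k$, Decelle et al. (2011) conjectured that efficient recovery is impossible below this threshold. Chin et al. (2025, Theorem 1.3) give evidence that this persists for growing $k$. They assume $p\le1/2$, $k\le n^{1/2-\Omega(1)}$ and $\mathrm{SNR}\le1-\Omega(1)$. They show that all polynomials in the adjacency matrix up to some degree $n^{\Omega(1)}$ have correlation $O(\sqrt{k/n})$ with the event that two given vertices share a community.

**Theorem 3.** *Fix $\beta,\xi\in(0,1/2)$. Suppose that, for every instance of triplet queries with uniform noise $\beta$, a polynomial-time algorithm returns a dendrogram with*

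$$\mathbb E\,\mathrm{err}(\widehat H)=O\big(n^{1/2+\xi}m^{1/2-\xi}\big).$$

*Then there is a block model with $k=\lceil n^{(1+\xi)/4}\rceil$, $p,p'=\Theta(n^{-1/2})$ and $\mathrm{SNR}=\Theta(n^{-\xi/2})$ in which a polynomial-time algorithm decides, for all pairs of vertices, whether they share a community, with $o(n^2/k)$ mistakes in expectation.*

About $n^2/(2k)$ pairs share a community. The conclusion is therefore almost exact recovery, polynomially far below the threshold.

*Proof idea (details in Appendix C).* Give each vertex $i$ a twin $i'$, placed in the hierarchy just outside the community of $i$. Asking which of $j$ and $i'$ is closer to $i$ then amounts to asking whether $i$ and $j$ share a community. Edges supply the positive answers and a random sample of non-edges supplies the negative ones. For the right sampling rate, the resulting noise is exactly uniform. ∎

## 7 Conclusion

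We have shown that a hierarchy can be learned in polynomial time from a nearly linear number of noisy comparisons, however the queries are distributed. The exponent of $m/n$ in the error bound cannot be improved unless the Kesten–Stigum barrier fails. Our results are theoretical, and we have not optimised the constants or the logarithms. Three questions remain open.

(i) Can triplet error tending to zero be reached efficiently from $\tilde O(n)$ samples under bounded noise, or when some queries are ties?

(ii) Can the logarithmic factors be removed?

(iii) Can the running time be made nearly linear in $m$?

## Appendix A: Proof of Theorem 1

If $\lambda>1$, then $m\le\sqrt{nm}\,\omega^{3/2}$ and the theorem is trivial. So assume $\lambda\le1$, that is, $n\omega^3\le M$. Since $n\ge3$ and $M\ge6$, this forces $M>1000$ and $\omega>27$.

The lemmas below assume only that $\beta\in[0,1/c]$ and that each false candidate is the answer with probability at most $\beta$. For a set $D$ of candidates, we write $Z^\ell(D)=\sum_{e\in D}Z_e^\ell$.

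**Lemma 4.** *The following statements hold whichever sets are deleted in Step 3.*

*(a) On termination, the splits form a dendrogram that satisfies every candidate that was not deleted.*

*(b) In every round there is a direction $u^*$, determined by $H_0$ and the current blocks and graph, such that $p_e(u^*)=0$ for every true $e\in E$.*

*Proof.* The algorithm maintains the invariant that neither the near pair nor the far pair of any $e\in E$ has been separated. Indeed, a split cuts no edge, and a candidate leaves $E$ as soon as its far pair is separated. Thus the far pair of a settled candidate is separated strictly before its near pair. When $E$ is empty after Step 2, all blocks are singletons. This proves (a).

At the start of a round, every block is connected and some block has at least two objects. Let $\tau$ be the minimum of $t_{H_0}(ij)$ over pairs that lie in a common block. Let $A$ be one of the two parts created by split $\tau$ of $H_0$. A minimising pair has exactly one end in $A$ and lies in a connected block. Hence some edge leaves $A$, and $\mathbf 1_A^\top\Lambda\mathbf 1_A>0$.

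If the edge of $e=(ij\succ kl)\in E$ leaves $A$, then $t_{H_0}(ij)\le\tau$. The invariant gives $t_{H_0}(kl)\ge\tau$, so $e$ is false. Now take $u^*=\Lambda^{1/2}\mathbf 1_A/\|\Lambda^{1/2}\mathbf 1_A\|$. Since $b_e\in V$, the product $\langle v_e,u^*\rangle$ is a multiple of $b_e^\top\mathbf 1_A$, which vanishes unless $e$ leaves $A$. ∎

We analyse an *ideal process* that differs from Noisy-BUILD in one respect. When no batch accepts any direction, it deletes $F(u^*)$, and we give this round level $L+1$. The two processes coincide unless such a round occurs.

In the ideal process, let $D_\ell$ be the set of candidates deleted in rounds of level $\ell$, and let $N_\ell$ be the expected number of these rounds. Put

$$S_\ell=\mathbb E|D_\ell|,\qquad D=\bigcup_{\ell=1}^{L+1}D_\ell,\qquad N=\sum_{\ell=1}^{L+1}N_\ell .$$

The sets $D_\ell$ are disjoint, so $\sum_\ell S_\ell\le M$.

**Lemma 5.** *Fix $E$ and a direction $u$, and let $F^\circ=\{e\in E:|\langle v_e,g\rangle|\ge h\}$. Then $\kappa\ge1/(20\omega)$, and*

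$$\big|\mathbb P(e\in F(u))-p_e(u)\big|\le2\zeta\quad\text{for all }e\in E,\qquad \mathrm{KL}\big(F(u)\,\|\,F^\circ\big)\le\omega,$$

*where $\mathrm{KL}$ is the Kullback–Leibler divergence between the two laws.*

*Proof.* The variable $G=\langle v_e,g\rangle$ is standard normal, so $\mathbb P(|G|>h/2)\le\exp(-h^2/8)=\zeta$. It follows that $\kappa\ge4(1-\zeta)/(9h^2)\ge1/(20\omega)$.

By symmetry, assume that $a=\langle v_e,u\rangle\in[0,1]$. Outside an event of probability at most $2\zeta$, we have $e\in F(u)$ if and only if

$$|G|\le h/2\quad\text{and}\quad|G+a/\sqrt U|\ge h .$$

Given the first condition, the second is equivalent to $U\le a^2/(h-G)^2$, and this threshold is at most $4/h^2\le1$. The displayed event therefore has probability exactly $\kappa a^2$.

Finally, data processing and the convexity of the divergence give

$$\mathrm{KL}\big(F(u)\,\|\,F^\circ\big)\le\mathrm{KL}(y\,\|\,g)\le\mathbb E\,\frac1{2\max(U,\zeta)}=\frac{1+\omega}2\le\omega.\qquad∎$$

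In particular, condition on the answers, the batches and all earlier rounds. For any numbers $x_e\in[-M,M]$ determined by these,

$$\Big|\,\mathbb E\sum_{e\in F(u)}x_e-\sum_{e\in E}p_e(u)x_e\Big|\le2\zeta M^2\le\frac12.\tag{5}$$

**Lemma 6.** $N\le7n\omega^2\le M$.

*Proof.* Remove the deleted and settled edges one at a time, and track the number of maximal spanning forests. This number starts at no more than $M^n$ and is always at least $1$.

By Kirchhoff's theorem, removing an edge of current resistance $r<1$ multiplies the number by $1-r\le\exp(-r)$. Removing a bridge, for which $r=1$, leaves it unchanged, and this happens at most $n-1$ times. Removals can only increase resistances. Hence, with each $r_e$ evaluated at the start of its round,

$$\sum_{\text{rounds}}\ \sum_{e\in F(u)}r_e\le n\log M+n\le n\omega/3 .$$

By (2) and Lemma 5, each round contributes at least $\kappa-2\zeta n\ge1/(21\omega)$ to the left side in conditional expectation. Thus $N\le7n\omega^2\le n\omega^3\le M$. ∎

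The next lemma bounds the overfitting of a batch by the number of rounds in which that batch is used.

**Lemma 7.** *For all $\ell\in[L]$ and $\ell'\in[L+1]$,*

$$\Big|\,\mathbb E\big[Z^\ell(D_{\ell'})-Z^0(D_{\ell'})\big]\Big|\le\frac\lambda2S_{\ell'}+\frac{2\omega N_\ell+2M^{-3}}\lambda .$$

*Proof.* Condition on all the answers, on the set $B_0\cup B_\ell$, and on all the other batches. For $q\in B_0\cup B_\ell$, put $\sigma_q=1$ if $q\in B_\ell$ and $\sigma_q=-1$ otherwise. These are independent uniform signs.

Fix $t\ge1$. The *transcript* lists the level and the deleted set of each of the first $t$ rounds. Each of its prefixes determines the current blocks and graph. Let $P$ be the joint law of $\sigma$ and the transcript.

Define a second law $Q$ by changing what happens when batch $\ell$ is consulted, that is, when batches $1,\dots,\ell-1$ accept no direction. With probability $\zeta$, the modified process deletes $F^\circ$ and records level $\ell$. Otherwise it skips batch $\ell$ and continues as usual. The modified process never uses $\sigma$. Under $Q$, the transcript is therefore independent of $\sigma$.

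Given $\sigma$ and the earlier rounds, the divergence between the two laws of the next round is as follows.

- It is $0$ if batch $\ell$ is not consulted.
- It is $-\log(1-\zeta)\le2\zeta$ if batch $\ell$ is consulted and accepts no direction.
- It is $\log(1/\zeta)+\mathrm{KL}(F(u)\|F^\circ)\le2\omega$ if batch $\ell$ is consulted and supplies the direction $u$.

Let $T$ be the number of rounds in the transcript, and $T_\ell$ the number of level $\ell$. The chain rule gives

$$\mathrm{KL}(P\|Q)\le\mathbb E_P[2\omega T_\ell+2\zeta T].$$

Let $D'$ be the set deleted in the rounds of level $\ell'$ of the transcript. Then

$$\Delta:=Z^\ell(D')-Z^0(D')=\sum_{q\in B_0\cup B_\ell}\sigma_qz_q,\qquad z_q=\mathbb I_{Y_q\in D'}-\beta\,|D'\cap C_q|.$$

We have $|z_q|\le1$ because $c\beta\le1$. Also $z_q=0$ unless $D'$ meets $C_q$, so $\sum_qz_q^2\le|D'|$. Independence under $Q$ and the inequality $\cosh x\le\exp(x^2/2)$ imply, for either sign,

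$$\mathbb E_Q\exp\big(\pm\lambda\Delta-\lambda^2|D'|/2\big)\le1 .$$

The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp(f)$ now yields

$$\pm\lambda\,\mathbb E_P\Delta\le\frac{\lambda^2}2\,\mathbb E_P|D'|+\mathbb E_P[2\omega T_\ell+2\zeta T].$$

Average over the conditioning and let $t\to\infty$, using bounded convergence on the left. The claim follows because $\zeta N\le M^{-3}$ by Lemma 6. ∎

The ideal process does not read the answers in $B_0$. Given the batches, these answers are independent of the whole run. Writing $\mu_e=\mathbb EZ_e$, we obtain

$$\mathbb E\,Z^0(D_\ell)=\mathbb E\sum_{q\in B_0}\ \sum_{e\in D_\ell\cap C_q}\mu_e\qquad\text{for all }\ell\in[L+1].\tag{6}$$

False candidates have $\mu_e\le0$ and true candidates have $\mu_e\le1$. By Lemma 4(b) and (5), a round of level $L+1$ deletes at most $1/2$ true candidates in expectation. Hence

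$$\mathbb E\,Z^0(D_{L+1})\le N_{L+1}/2.\tag{7}$$

**Lemma 8.** $N_{L+1}\le1/M$.

*Proof.* Let $2\le\ell\le L$. The direction $u$ used in a round of level $\ell$ is accepted by batch $\ell$ but not by batch $\ell-1$. Subtracting the two instances of (3) gives $\sum_ep_e(u)(Z_e^{\ell-1}-Z_e^\ell)>w(u)$, that is,

$$\sum_{e\in E}p_e(u)\big(Z_e^{\ell-1}-Z_e^\ell-\lambda\big)>\frac{7\omega}\lambda .$$

Apply (5), sum over the rounds of level $\ell$, and use $\lambda\le1$. This gives

$$\mathbb E\big[Z^{\ell-1}(D_\ell)-Z^\ell(D_\ell)\big]\ge\lambda S_\ell+\frac{(7\omega-1)N_\ell}\lambda.\tag{8}$$

On the other hand, two applications of Lemma 7 bound the left side from above by

$$\lambda S_\ell+\frac{2\omega N_{\ell-1}+2\omega N_\ell+4M^{-3}}\lambda.\tag{9}$$

The terms $\lambda S_\ell$ cancel. Since $5\omega-1\ge4\omega$, we conclude that

$$N_\ell\le N_{\ell-1}/2+M^{-3}.\tag{10}$$

In a round of level $L+1$, batch $L$ does not accept $u^*$, so $\sum_ep_e(u^*)(Z_e^L-\lambda)>7\omega/\lambda$. By (5) and (7),

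$$\mathbb E\big[Z^L(D_{L+1})-Z^0(D_{L+1})\big]\ge\lambda S_{L+1}+\frac{(7\omega-1)N_{L+1}}\lambda .$$

By Lemma 7, the left side is at most (9) with $\ell=L+1$. So (10) also holds for $\ell=L+1$. Iterating it gives

$$N_{L+1}\le2^{-L}N_1+2M^{-3}\le M^{-2}+2M^{-3}\le1/M.\qquad∎$$

**Lemma 9.** $\mathbb E\,Z^0(D)\le R$, *where* $R=O(\sqrt{nm}\,\log^{5/2}m)$.

*Proof.* In a round of level $\ell\le L$, the test (3) implies $\sum_ep_e(u)(Z_e^\ell-L\lambda)\le7L\omega/\lambda$. By (5),

$$\mathbb E\,Z^\ell(D_\ell)\le L\lambda S_\ell+(7L\omega+1)N_\ell/\lambda .$$

Lemma 7 then gives

$$\mathbb E\,Z^0(D_\ell)\le(L+1)\lambda S_\ell+\frac{10L\omega N_\ell+2M^{-3}}\lambda .$$

Level $L+1$ contributes at most $1$, by (7) and Lemma 8. Summing over the levels, with $\sum_\ell S_\ell\le M$ and $N\le7n\omega^2$, we obtain the upper bound

$$O\big(L\lambda M+Ln\omega^3/\lambda\big)=O\big(L\sqrt{nM\omega^3}\big).\qquad∎$$

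**Proof of Theorem 1.** Each round takes polynomial time, so Lemma 6 bounds the expected running time. By Lemma 8, Noisy-BUILD and the ideal process return the same dendrogram except with probability at most $1/M$. This changes the expectations of $\mathrm{err}$ and $\mathrm{viol}$ by at most $1$. It thus suffices to study the output $H_1$ of the ideal process.

Let $f_q(H)\in\{0,1\}$ be losses that may depend on the answers but not on the batches. Condition on the answers, and apply (1) to $\sum_qf_q(H)\big(1-(L+1)\mathbb I_{q\in B_0}\big)$. This gives

$$\mathbb E\sum_qf_q(H_1)\le(L+1)\Big(\mathbb E\sum_{q\in B_0}f_q(H_1)+\sqrt{nm\log n}\Big).\tag{11}$$

*Part (b).* For every query,

$$\sum_{e\in D\cap C_q}Z_e\ge(1-\beta)\,\mathbb I_{Y_q\in D}-(c-1)\beta .$$

Sum over $q\in B_0$ and apply Lemma 9 to get

$$(1-\beta)\,\mathbb E\,\big|\{q\in B_0:Y_q\in D\}\big|\le\frac{(c-1)\beta m}{L+1}+R .$$

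By Lemma 4(a), every answer that $H_1$ violates lies in $D$. Since $1-\beta\ge1/2$, part (b) follows from (11).

*Part (a).* Write $\beta_0$ for the actual noise level, so that $\gamma=1-c\beta_0$. Run Noisy-BUILD for every $\beta\in\{0,1/M,\dots,m/M\}$. As $m/M=1/c$, one of these values lies in $[\beta_0,\beta_0+1/M]$.

For that value the lemmas apply, and $\mu_e\ge\gamma\,\mathbb I_{e\text{ is true}}-1/M$. By (6) and Lemma 9, the expected number of queries in $B_0$ whose true candidate is deleted is at most $(R+1)/\gamma$. Lemma 4(a) and (11) show that the output $H'$ of this run satisfies

$$\mathbb E\,\mathrm{err}(H')=O\big(\sqrt{nm}\,\log^{7/2}m\,/\gamma\big).\tag{12}$$

Among the outputs of all the runs, return a dendrogram $\widehat H$ that maximises

$$W(H)=\sum_q\ \sum_{e\in C_q\text{ satisfied by }H}\big(\mathbb I_{Y_q=e}-1/c\big).$$

For fixed $H$, the term of query $q$ has mean $\gamma(1-1/c)$ if $H$ satisfies the true candidate. It has mean $-\gamma/c$ if $H$ satisfies a false candidate, and mean $0$ if $H$ satisfies none. With $\overline W(H)=\mathbb EW(H)$, it follows that

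$$\frac\gamma2\,\mathrm{err}(H)\le\overline W(H_0)-\overline W(H)\le\gamma\,\mathrm{err}(H).$$

Since $W(\widehat H)\ge W(H')$,

$$\frac\gamma2\,\mathrm{err}(\widehat H)\le\gamma\,\mathrm{err}(H')+\max_H\big(W(H)-\overline W(H)\big)+\max_H\big(\overline W(H)-W(H)\big).$$

By (1), each maximum has expectation at most $\sqrt{nm\log n}$. Together with (12), this proves part (a). ∎

*Remark on exhaustive search.* If $\mathrm{err}(H)=d$, then $W(H_0)-W(H)$ is a sum of $d$ independent terms in $[-1,1]$, each with mean at least $\gamma/2$. By Hoeffding's inequality, it is non-positive with probability at most $\exp(-d\gamma^2/8)$. A union bound shows that the maximiser of $W$ over all dendrograms makes $O(n\log n/\gamma^2)$ errors, with high probability and in expectation.

## Appendix B: Proof of Corollary 2

*(a)* Let $\epsilon(H)$ be the probability that a fixed $H$ violates the true candidate of a fresh query. Applying (1) to the draw of the queries gives

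$$\mathbb E\max_H\big(m\,\epsilon(H)-\mathrm{err}(H)\big)\le\sqrt{nm\log n}.$$

Theorem 1(a) holds conditionally on the queries. Hence $\mathbb E\,\epsilon(\widehat H)=O(\gamma^{-1}\sqrt{n/m}\,\log^{7/2}m)$. For large enough $C$, condition (4) makes this at most $\epsilon/16$.

*(b)* We use two facts proved by Mandal et al. (2023, Appendices B and C). First, $Trev(H,\mathcal T_0)=Trev(H_0,\mathcal T_H)$ for every binary tree $H$. Second, $Trev(H_0,\mathcal T_0)\ge n^4/24$ for $n\ge16$.

Both $\mathcal T_0$ and $\mathcal T_H$ have $2\binom n3\le n^3/3$ elements, and each term of the revenue has absolute value at most $n$. Therefore

$$Trev(H_0,\mathcal T_0)-Trev(H,\mathcal T_0)\le2n\,|\mathcal T_0\setminus\mathcal T_H|\le\tfrac23n^4\,\epsilon(H)\le16\,\epsilon(H)\,Trev(H_0,\mathcal T_0).$$

The claim follows from the bound $\mathbb E\,\epsilon(\widehat H)\le\epsilon/16$ in part (a).

*(c)* A dendrogram satisfies exactly one candidate of each odd-one-out query. For fixed $H$, this gives $\mathbb E\,\mathrm{viol}(H)=2\beta m+\gamma\,\mathrm{err}(H)$. Apply (1) in both directions, and then Theorem 1(a):

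$$\mathbb E\big[\mathrm{viol}(\widehat H)-\min_H\mathrm{viol}(H)\big]\le\gamma\,\mathbb E\,\mathrm{err}(\widehat H)+2\sqrt{nm\log n}=O\big(\sqrt{nm}\,\log^{7/2}m\big).$$

For the stated $m$, this is at most $\epsilon m/3$. A tree with randomly permuted leaves satisfies each answer with probability $1/3$, so the optimum is always at least $m/3$. ∎

## Appendix C: Proof of Theorem 3

Implied constants in this proof may depend on $\beta$ and $\xi$. Let $\rho=n^{-1/2}$, and define $p$ and $p'$ by

$$\frac p{1-p}=\rho\,\frac{1-\beta}\beta,\qquad\frac{p'}{1-p'}=\rho\,\frac\beta{1-\beta}.$$

Then $p$, $p'$ and $p-p'$ are all $\Theta(\rho)$, so $\mathrm{SNR}=\Theta(n\rho/k^2)=\Theta(n^{-\xi/2})$. We condition on the communities throughout.

**The latent hierarchy.** The objects are the vertices $i\in[n]$ and their twins $i'$. For each non-empty community $K$, let $K'$ be its set of twins. Take any dendrogram $H_0$ on the $2n$ objects in which every such $K$ and $K'$ are sibling clusters.

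For $i<j$, consider the triplet query $q_{ij}=\{(ij\succ ii'),(ii'\succ ij)\}$. Its first candidate is true if $i$ and $j$ share a community. Its second candidate is true otherwise.

**The answers.** Given the graph, treat each pair $i<j$ independently. If $ij$ is an edge, include $q_{ij}$ with the first candidate as its answer. If it is not an edge, include $q_{ij}$ with probability $\rho$, with the second candidate as its answer.

Given that $q_{ij}$ is included, its answer is wrong with probability

$$\frac{(1-p)\rho}{p+(1-p)\rho}=\beta\quad\text{within a community},\qquad\frac{p'}{p'+(1-p')\rho}=\beta\quad\text{across communities}.$$

Conditionally on the set of queries, the answers are thus independent and have uniform noise $\beta$.

Run the assumed algorithm to obtain $\widehat H$. If $m<2n$, take any dendrogram, since the assumed error bound is then trivial. As $\mathbb E\,m=O(n^{3/2})$, Jensen's inequality gives

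$$\mathbb E\,\mathrm{err}(\widehat H)=O\big(n^{1/2+\xi}\,n^{\frac32(\frac12-\xi)}\big)=O\big(n^{5/4-\xi/2}\big).$$

**Recovering the communities.** For $i<j$, declare that $i$ and $j$ share a community if and only if $\widehat H$ satisfies $(ij\succ ii')$. Let $d(H)$ be the number of pairs, queried or not, for which $H$ violates the true candidate of $q_{ij}$. We make at most $d(\widehat H)$ mistakes.

The pairs are queried independently, each with probability at least $\rho$. For fixed $H$, this implies

$$\mathbb E\exp\big(-\mathrm{err}(H)\big)\le\big(1-\rho(1-\exp(-1))\big)^{d(H)}\le\exp\big(-\rho\,d(H)/2\big).$$

There are at most $(2n)^{4n}$ dendrograms on $2n$ objects. By Jensen's inequality,

$$\mathbb E\max_H\Big(\frac\rho2\,d(H)-\mathrm{err}(H)\Big)\le\log\sum_H\mathbb E\exp\Big(\frac\rho2\,d(H)-\mathrm{err}(H)\Big)\le4n\log(2n).$$

Consequently,

$$\mathbb E\,d(\widehat H)\le\frac2\rho\Big(\mathbb E\,\mathrm{err}(\widehat H)+4n\log(2n)\Big)=O\big(n^{7/4-\xi/2}+n^{3/2}\log n\big).$$

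This is $o(n^2/k)$, because $n^2/k=\Theta(n^{7/4-\xi/4})$ and $0<\xi<1/2$. ∎
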